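\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Largest $p$ for $l_p$-Minimization with $O(k)$ Measurements: A Sharp Gaussian Threshold and a Converse for All Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large $p$ can be if $l_p$-minimization is to recover every $k$-sparse $x\in\R^n$ from $m$ measurements, when $k\to\infty$, $n/k\to\infty$ and $m/k\to\rho\in(2,\infty)$. For a Gaussian matrix, with probability tending to one, the answer is $(\theta^\star+o(1))/\ln(n/k)$, where $\theta^\star$ is the positive root of
\[
(1+\theta)e^{\theta/(\rho-1)}=\rho-1 .
\]
Below any fixed fraction of this value the recovery is stable, with noise amplification polynomial in $n/k$. Furthermore, no real matrix admits a $p$ above $(8(\rho-2)+o(1))/\ln(n/k)$, which is at most $16$ times the Gaussian value. Thus, when $p\ln(n/k)$ tends to a positive constant, the least number of measurements exceeds $2k$ by between $\frac18-o(1)$ and $2+o(1)$ times $pk\ln(n/k)$. In the same regime, the range $p\le2(1-\delta_{2k})$ of Wen, Li and Zhu is polynomially small in $k/n$ for every matrix.
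\end{abstract}

\section{Introduction}

Consider the measurements
\begin{equation}\label{e:model}
y=Ax+e,\qquad \|e\|_2\le\epsilon,
\end{equation}
of a signal $x\in\R^n$ by a known matrix $A\in\R^{m\times n}$. The signal is $k$-sparse if it has at most $k$ nonzero entries. For $p\in(0,1]$, $l_p$-minimization estimates $x$ by a global solution $x^\star$ of
\begin{equation}\label{e:lp}
\min_{z\in\R^n}\|z\|_p\quad\text{subject to}\quad\|y-Az\|_2\le\epsilon .
\end{equation}

Guarantees for \eqref{e:lp} are usually stated through the restricted isometry constant $\delta_{2k}$, the least $\delta$ such that $(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$ for all $2k$-sparse $z$. One may take $p=1$ if $\delta_{2k}<\sqrt2/2$ \cite{CaiZ}. Sun \cite{Sun} showed that a sufficiently small $p$ works for every $\delta_{2k}<1$. Wen, Li and Zhu \cite{WLZ} enlarged his range, to $p\le2(1-\delta_{2k})$ when $\delta_{2k}\ge0.7729$. They closed by asking for the largest range for a given $\delta_{2k}$, and for a way to choose $p$ when $\delta_{2k}$ is unknown. Zhang and Li \cite{ZL} settled the first question by matching the examples of Davies and Gribonval \cite{DG}. Their range is again of order $1-\delta_{2k}$.

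The second question leads to conditions on $m$, $n$ and $k$ alone. Chartrand and Staneva \cite{CS} proved that $C_1(p)k+pC_2(p)k\ln(n/k)$ Gaussian measurements suffice, with bounded $C_1$ and $C_2$. Wang, Xu and Tang \cite{WXT} found the Gaussian threshold for $m/n\to1$, and bounds for fixed $m/n$. For $m\ll n$ the exact threshold is known when $p=1$ \cite{DT}, and we know of no such result when $p<1$. In the other direction, every matrix needs $m\ge2k$, and Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} proved that it needs $m\ge cpk\ln(n/(c'k))$. These two bounds leave open whether a well designed matrix with $(2+o(1))k$ rows allows $p$ of order $1/\ln(n/k)$.

It is therefore natural to ask exactly how large $p$ can be for a Gaussian matrix, and whether any other matrix can do much better.

We answer both questions when $m$ is proportional to $k$ and $n/k\to\infty$. For Gaussian matrices we find the limit of the null space constant, and hence the critical $p$ with its leading constant. For arbitrary matrices we prove that the two lower bounds above add up, so that a term of order $pk\ln(n/k)$ is needed \emph{on top of} $2k$. The constant in this last bound is not claimed to be sharp.

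Section \ref{s:main} states the results and Section \ref{s:proofs} proves them. Section \ref{s:con} is a summary. Three lemmas are proved in the appendices.

\section{Main Results}\label{s:main}

\subsection{Preliminaries}

All limits are taken along a sequence of triples $(m,n,k)$ such that
\begin{equation}\label{e:regime}
k\to\infty,\qquad \nu:=n/k\to\infty,\qquad m/k\to\rho\in[2,\infty).
\end{equation}
No relation between the growth of $k$ and that of $\nu$ is assumed. We put $L=\ln\nu$ and $\mu=\rho-1$. The columns of $A$ are $a_1,\dots,a_n$, and $\|\cdot\|$ is the Euclidean or operator norm. The vector $h_S$ equals $h$ on $S$ and vanishes elsewhere. The letter $K$ denotes positive constants that depend only on $\rho$ and on other fixed parameters, and may change from line to line. Inequalities are asserted for all large $k$, and ``w.h.p.'' means with probability tending to one. If $p=\theta/L$ with $\theta$ fixed, then $\nu^{p}=e^{\theta}$ and $(KL)^p\to1$.

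We say that $A$ \emph{admits} $p$ if, for $\epsilon=0$, every $k$-sparse $x$ is the unique solution of \eqref{e:lp}. This holds if and only if
\begin{equation}\label{e:nsp}
\|h_S\|_p^p<\|h_{S^c}\|_p^p\quad\text{for all }h\in\ker A\setminus\{0\}\text{ and }|S|\le k,
\end{equation}
see \cite{GN}. In that case any $2k$ columns of $A$ are independent. Define
\[
\gamma_p(A)=\sup_{0\ne h\in\ker A,\ |S|\le k}\frac{\|h_S\|_p^p}{\|h_{S^c}\|_p^p},\qquad
p^\star(A)=\sup\{p\in(0,1]:A\text{ admits }p\},
\]
with $\sup\emptyset=0$. If $S$ indexes the $k$ largest entries of a vector $h$ in modulus, the ratio above is nondecreasing in $p$, as one sees by scaling the $k$th largest modulus to $1$. Hence $A$ admits every $p<p^\star(A)$.

\subsection{General Case}

The first result limits the range of $p$ for every matrix.

\begin{theorem}\label{t:all}
Under \eqref{e:regime}, every sequence of real $m\times n$ matrices satisfies
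\[
\limsup\; p^\star(A)\ln(n/k)\le2\rho\ln\min\{2\rho-3,\,9\}\le8(\rho-2).
\]
\end{theorem}

The entry $9$ in the minimum comes from \cite{FPRU}. The entry $2\rho-3$ is new, and it makes the bound vanish linearly at $\rho=2$.

\subsection{Special Case: Gaussian Matrices}

In this subsection $\rho>2$ and $A$ has independent $N(0,1/m)$ entries. Let
\[
C(\theta)=\frac{(1+\theta)e^{\theta/\mu}}{\mu},\qquad\theta\ge0 .
\]

\begin{theorem}\label{t:gauss}
Fix $\theta>0$ and let $p=\theta/\ln(n/k)$. Under \eqref{e:regime}, $\gamma_p(A)\to C(\theta)$ in probability.
\end{theorem}

The function $C$ increases strictly from $1/\mu<1$ to $\infty$. Let $\theta^\star=\theta^\star(\rho)$ be the solution of $C(\theta)=1$. Theorem \ref{t:gauss} and \eqref{e:nsp} give the critical exponent.

\begin{corollary}\label{c:gauss}
Under \eqref{e:regime}, $p^\star(A)\ln(n/k)\to\theta^\star(\rho)$ in probability.
\end{corollary}

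For instance, $\theta^\star(3)\approx0.53$ and $\theta^\star(4)\approx1.09$. With the Lambert function $W$, the inverse of $\theta^\star$ is
\[
\rho^\star(\theta)=1+\frac{\theta}{W(\theta/(1+\theta))}.
\]
So $\rho^\star(\theta)=2+2\theta+O(\theta^2)$ as $\theta\to0$, and $\rho^\star(\theta)/\theta\to1/W(1)\approx1.763$ as $\theta\to\infty$. At $\theta=(\rho-2)/2$ we have $C(\theta)=(1-\theta/\mu)e^{\theta/\mu}<1$, and therefore
\begin{equation}\label{e:half}
\theta^\star(\rho)>(\rho-2)/2 .
\end{equation}

The next theorem gives an error bound of the form in \cite[Theorem 1]{WLZ} up to the threshold. Here $T_0$ indexes the $k$ largest entries of $x$ in modulus.

\begin{theorem}\label{t:stable}
Fix $\theta\in(0,\theta^\star)$ and $\gamma\in(C(\theta),1)$. There is a constant $D=D(\rho,\theta,\gamma)$ such that, under \eqref{e:regime}, the following holds w.h.p. For all $p\in(0,\theta/L]$ and all $x$, $e$, $\epsilon$ as in \eqref{e:model}, every solution of \eqref{e:lp} satisfies
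\[
\|x-x^\star\|_p^p\le\frac{2(1+\gamma)}{1-\gamma}\|x_{T_0^c}\|_p^p+2k^{1-\frac p2}(2\nu^D\epsilon)^p .
\]
If $x$ is $k$-sparse, then also $\|x-x^\star\|_2\le2\nu^D\epsilon$.
\end{theorem}

By \eqref{e:half}, the choice
\[
p=\frac{m-2k}{2k\ln(n/k)},
\]
which does not use $\delta_{2k}$, thus gives stable recovery w.h.p. By Theorem \ref{t:all}, no matrix admits more than $16+o(1)$ times this value. The same comparison can be made for the number of measurements.

\begin{corollary}\label{c:m}
Let $m^\star$ be the least number of rows of a real matrix with $n$ columns that admits $p$. If $k\to\infty$, $n/k\to\infty$ and $p\ln(n/k)\to\theta\in(0,\infty)$, then
\[
2+\frac\theta8\le\liminf\frac{m^\star}{k}\le\limsup\frac{m^\star}{k}\le\rho^\star(\theta)<2+2\theta .
\]
\end{corollary}

The upper bounds follow from Corollary \ref{c:gauss}, applied with any $\rho>\rho^\star(\theta)$, and from \eqref{e:half}. The lower bound is Theorem \ref{t:all} along subsequences on which $m^\star/k$ converges.

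\section{Proofs}\label{s:proofs}

We use three known results, taken from \cite{FPRU}, \cite{BSS} and \cite{DS} in this order.

\begin{lemma}\label{l:fpru}
Let $0<p\le1$, $m<n$ and $s<n/2$. If every $2s$-sparse $x$ minimizes $\|z\|_p$ subject to $Az=Ax$, then $m\ge ps\ln(n/(4s))/\ln9$.
\end{lemma}

\begin{lemma}\label{l:bss}
For finitely many $v_i\in\R^d$ there are weights $s_i\ge0$, at most $4d$ of them nonzero, such that $\sum v_iv_i^T\preceq\sum s_iv_iv_i^T\preceq9\sum v_iv_i^T$.
\end{lemma}

\begin{lemma}\label{l:ds}
Let $d\ge J$ and $t>0$. With probability at least $1-2e^{-t^2/2}$, the singular values of a $d\times J$ standard Gaussian matrix lie in $[\sqrt d-\sqrt J-t,\sqrt d+\sqrt J+t]$.
\end{lemma}

\subsection{Proof of Theorem \ref{t:all}}

A packing argument of the kind used in \cite{FPRU} gives a flat sparse vector with a small image.

\begin{lemma}\label{l:pigeon}
Fix $0<\alpha<1/(2\rho)$. Let $|P|=k\nu^{1-o(1)}$, and let $b_i\in\R^m$, $i\in P$, satisfy $\|b_i\|^2\le2$. Then some $v\in\{0,\pm1,\pm2\}^P$ has between $k/2$ and $3k/2$ nonzero entries and satisfies $\|\sum v_ib_i\|\le\nu^{-\alpha}\sqrt k$.
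\end{lemma}

{\em Proof}. Take $s=\lfloor3k/4\rfloor$ disjoint groups of $N=\lfloor|P|/s\rfloor$ indices. A word is a choice of one index from each group. By averaging, each word has signs for which $\|\sum\pm b_i\|^2\le2s$. The ball of radius $\sqrt{2s}$ can be split into at most $(K\nu^\alpha)^m$ cells of diameter at most $\nu^{-\alpha}\sqrt k$. Since $\alpha\rho<1/2$, some cell contains the signed sums of more than $2^sN^{k/4}$ words. At most $2^sN^{k/4}$ words differ from a given word in fewer than $k/4$ groups. So two words in this cell differ in at least $k/4$ groups. Let $v$ be the difference of their sign vectors. \ \ $\Box$

\begin{remark}
If $\delta_{2k}<1$, Lemma \ref{l:pigeon} applies to the columns of $A$ and gives $1-\delta_{2k}\le(k/n)^{1/\rho-o(1)}$. So the ranges of \cite{WLZ,ZL} are polynomially small under \eqref{e:regime}. Also, $v$ is a difference of two $k$-sparse vectors, and w.h.p.\ most Gaussian columns have squared norm at most $2$. Hence no decoder can avoid a positive power of $\nu$ in the last bound of Theorem \ref{t:stable}.
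\end{remark}

The difficulty is to turn $v$ into a null vector with only about $m$ significant entries. For this the columns in the support of $v$ must be used again, and the resulting correction may cancel most of $v$. We will protect one small part of the support at a time and then combine the results. The next lemma, proved in Appendix \ref{a:common}, lets all the parts share almost the same additional columns.

\begin{lemma}\label{l:common}
Suppose that $AA^T=(n/m)I$. Fix $\xi\in(0,1/4)$, $D>0$ and an integer $q\ge1$. There are a positive definite matrix $M$ and a set $P$ of $k\nu^{1-o(1)}$ indices, with $\|M^{-1/2}a_i\|^2\le2$ for $i\in P$, such that the following holds. For any $y\in\R^m$ and any subspaces $F_1,\dots,F_q$ of codimension at most $d\le m$, there are $w^{(l)}\in\R^n$ and $e^{(l)}\in\R^m$ with
\[
y-Aw^{(l)}-e^{(l)}\in F_l,\quad
\|w^{(l)}\|_1\le K\nu^\xi\sqrt k\,\|M^{-1/2}y\|,\quad
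\|e^{(l)}\|\le K\nu^{\xi-D}\|M^{-1/2}y\|,
\]
and the union of the supports of the $w^{(l)}$ has at most $d+8\xi m$ elements.
\end{lemma}

{\em Proof of Theorem \ref{t:all}}. Suppose that, along a subsequence, $A$ admits $p=\theta/L$ with $\theta>0$ fixed. Lemma \ref{l:fpru} with $s=\lfloor k/2\rfloor$ gives $\theta\le2\rho\ln9$. We show that $\theta\le2\rho\ln(2\rho-3)$.

Shrinking the kernel preserves \eqref{e:nsp}. So we may assume that $A$ has rank $m$ and, after a change of rows, that $AA^T=(n/m)I$. For $e\in\R^m$, the solution $(m/n)A^Te$ of $Az=e$ has $l_1$-norm at most $\sqrt m\|e\|$. Some solution of least $l_1$-norm is $m$-sparse. By H\"older's inequality it satisfies
\begin{equation}\label{e:cheap}
Az=e,\qquad\|z\|_p^p\le m\,(\|e\|/\sqrt m)^p .
\end{equation}

Fix $0<\xi<\alpha<1/(2\rho)$ and $D>0$, and put $q=\lceil2/\xi\rceil$. Take $M$ and $P$ from Lemma \ref{l:common}. Lemma \ref{l:pigeon} gives an integer vector $v$ with $\|M^{-1/2}Av\|\le\nu^{-\alpha}\sqrt k$, whose support $T$ has size $j\in[k/2,3k/2]$. Split $T$ into parts $I_1,\dots,I_q$ of size at most $\xi k$. The space $F_l=\operatorname{span}\{a_i:i\in T\setminus I_l\}$ has codimension at most $m-j+\xi k$. Lemma \ref{l:common} with $y=Av$ then gives
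\[
Ax^{(l)}=Aw^{(l)}+e^{(l)},
\]
where $x^{(l)}$ is supported on $T$ and equals $v$ on $I_l$.

Let $t_1,\dots,t_q$ be independent and uniform on $[-1,1]$, and put $(x,w,e)=\sum_lt_l(x^{(l)},w^{(l)},e^{(l)})$. For $i\in I_l$, the coefficient of $t_l$ in $x_i$ has modulus at least $1$, so $\Pr(|x_i|\le1/L)\le1/L$. Fix the $t_l$ so that $|x_i|>1/L$ for all but $j/L$ indices in $T$. We have $\|w\|_1\le K\nu^{\xi-\alpha}k=o(k/L)$, so only $o(k)$ entries of $w$ exceed $1/(2L)$ in modulus. Moreover, $w$ has at most $j'=m-j+\lfloor9\xi m\rfloor$ nonzero entries. With $g=x-w$ and $\eta=e^{-\theta(\alpha-\xi)}$, it follows that
\begin{equation}\label{e:g}
\|g_T\|_p^p\ge j-o(k),\qquad
\|g_{T^c}\|_p^p\le j'(\|w\|_1/j')^p\le j'\eta+o(k).
\end{equation}
Also $Ag=e$ and $\|e\|\le\nu^{-D}\sqrt m$. Take $z$ from \eqref{e:cheap} and apply \eqref{e:nsp} to $g-z\in\ker A$. By subadditivity of $\|\cdot\|_p^p$,
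\begin{equation}\label{e:gS}
\|g_S\|_p^p-\|g_{S^c}\|_p^p\le me^{-\theta D}\qquad(|S|\le k).
\end{equation}

If $j\le k$, let $S$ consist of $T$ and the $k-j$ largest entries of $g$ outside $T$. These entries carry at least the fraction $(k-j)/j'\le1/2$ of $\|g_{T^c}\|_p^p$. By \eqref{e:g}, the left side of \eqref{e:gS} is then at least $j-(j'-2k+2j)\eta-o(k)$. If $j>k$, let $S$ consist of the $k$ largest entries in $T$. The left side is then at least $2k-j-j'\eta-o(k)$. In both cases, with $j_0=\min\{j,2k-j\}\ge k/2$, it is at least
\[
j_0(1-\eta)-(m-2k)\eta-9\xi m-o(k).
\]
Dividing by $k$ and passing to the limit gives
\[
\tfrac12\bigl(1-(2\rho-3)e^{-\theta(\alpha-\xi)}\bigr)\le9\xi\rho+\rho e^{-\theta D}.
\]
Letting $\xi\to0$, $D\to\infty$ and $\alpha\to1/(2\rho)$ yields $\theta\le2\rho\ln(2\rho-3)$.

It remains to check the second inequality of the theorem. Put $t=\rho-2$. For $t\le4$ we have $\ln(1+2t)\le2t/\sqrt{1+2t}$ and $2+t\le2\sqrt{1+2t}$, so $2\rho\ln(2\rho-3)\le8t$. For $t\ge4$ we have $2\rho\ln9\le3t\ln9<8t$. \ \ $\Box$

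\subsection{Proof of Theorem \ref{t:gauss} and Theorem \ref{t:stable}}

From here on $A$ is Gaussian. For $z\in\mathbb Z^n$ put $\pi(z)=\prod_i\max\{1,|z_i|\}$. The next two lemmas are proved in Appendices \ref{a:ball} and \ref{a:head}.

\begin{lemma}\label{l:ball}
Fix $D>0$, $\kappa\in(0,1)$ and $\alpha_0>\kappa/(\rho-\kappa)$. The following hold w.h.p.
\begin{itemize}
\item[(a)] $\|Aw\|\le L\|w\|$ for all $m$-sparse $w$, and $\|Aw\|\le L(\sqrt m\|w\|_\infty+\|w\|_1/\sqrt m)$ for all $w$.
\item[(b)] Let $1\le j\le m$ and $0\le t\le DL$ be integers. If $z\in\mathbb Z^n$ is $j$-sparse, $\sqrt k/2\le e^{-t}\|z\|\le\sqrt k$ and $\|Az\|\le L^2\sqrt k$, then $\pi(z)>e^{mt}\nu^{-j}L^{-4m}$.
\item[(c)] $\|Aw\|\ge\nu^{-\alpha_0}\|w\|$ for all $\lfloor\kappa k\rfloor$-sparse $w$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:head}
Fix $0<\alpha<1/\mu$ and $k$ disjoint groups of $N=\lfloor n/(4m)\rfloor$ indices. W.h.p.\ there is a $k$-sparse $v$, with one entry of modulus in $[1,2]$ in each group, such that $\|Av\|\le\nu^{-\alpha}\sqrt k$.
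\end{lemma}

We first deduce a robust form of the upper bound on $\gamma_p(A)$.

\begin{lemma}\label{l:robust}
Fix $\theta>0$ and $\gamma>C(\theta)$. There is a constant $D$ such that w.h.p.\ every $h\in\R^n$ satisfies either $\|h\|\le\nu^D\|Ah\|$, or $\|h_S\|_p^p\le\gamma\|h_{S^c}\|_p^p$ for all $|S|\le k$ and $p\in(0,\theta/L]$.
\end{lemma}

{\em Proof}. Choose $D$ with $1/C(\theta)-\rho e^{-\theta D}>1/\gamma$, and assume (a) and (b) of Lemma \ref{l:ball}. By monotonicity we may take $p=\theta/L$. Let $\|h\|=\sqrt k$ and $\|Ah\|<\nu^{-D}\sqrt k$. Label the entries so that $|h_1|\ge|h_2|\ge\cdots$. H\"older's inequality gives $\sum_{i\le k}|h_i|^p\le k$, so it suffices to show that $\sum_{i>k}|h_i|^p\ge k/\gamma$. As $1/\gamma<\rho$, we may assume that $\sum_{i>k}|h_i|^p\le\rho k$.

For $i>k$ put $u_i=\min\{D,-\ln|h_i|/L\}$. This sequence is nonnegative and nondecreasing. Put $S_j=\sum_{k<i\le j}u_i$. We claim that, with $\delta=K(\ln L)/L$,
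\begin{equation}\label{e:profile}
S_j+(m-j)u_{j+1}\le(1+\delta)j\qquad(k\le j<m).
\end{equation}
Write $u=u_{j+1}$. The claim is clear if $u\le k/m$, so let $u>k/m$. Then
\[
\|h_{>j}\|_\infty\le\nu^{-u},\qquad\|h_{>j}\|_1\le\rho k\nu^{-u(1-p)}\le Kk\nu^{-u}.
\]
Hence $\|h_{>j}\|=o(\sqrt k)$, and $\|Ah_{\le j}\|\le KL\nu^{-u}\sqrt k$ by (a). Let $t=\lfloor uL\rfloor$, and let $z$ be $e^th_{\le j}$ with each entry rounded towards zero. The rounding error is $m$-sparse and has norm at most $\sqrt m$, so $z$ satisfies the hypotheses of (b). Since $\ln\max\{1,|h_i|\}\le h_i^2$,
\[
mt-jL-4m\ln L<\ln\pi(z)\le(kuL+k)+\sum_{k<i\le j}(u-u_i)L .
\]
Dividing by $L$ gives \eqref{e:profile}.

The increasing sequence
\[
w_i=(1+\delta)\Bigl(\frac{k}{m-k}+\sum_{l=k+1}^{i-1}\frac1{m-l}\Bigr),\qquad k<i\le m,
\]
satisfies \eqref{e:profile} with equality. We can rewrite \eqref{e:profile} as $S_{j+1}\le(1-\frac1{m-j})S_j+\frac{(1+\delta)j}{m-j}$. By induction, $\sum_{k<i\le j}(u_i-w_i)\le0$ for all $j\le m$. Summation by parts then gives $\sum_{k<i\le m}e^{-\theta w_i}(u_i-w_i)\le0$. By convexity,
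\[
\sum_{k<i\le m}e^{-\theta u_i}\ge\sum_{k<i\le m}e^{-\theta w_i}\bigl(1-\theta(u_i-w_i)\bigr)\ge\sum_{k<i\le m}e^{-\theta w_i}.
\]
For $i<m$ we have $w_i\le(1+\delta)(\frac k{m-k}+\ln\frac{m-k}{m-i})$. So the last sum is at least
\[
ke^{-\theta/\mu}\int_0^\mu(s/\mu)^\theta\,ds-o(k)=\frac{k}{C(\theta)}-o(k),
\]
where $o(k)$ does not depend on $h$. Finally, $|h_i|^p\ge e^{-\theta u_i}-e^{-\theta D}$, and the choice of $D$ completes the proof. \ \ $\Box$

{\em Proof of Theorem \ref{t:gauss}}. Lemma \ref{l:robust} gives the upper bound. For the lower bound we build a null vector that nearly attains equality in \eqref{e:profile}. Its $k$ large entries come from Lemma \ref{l:head}. Its other entries come from a greedy selection, similar to the encoder for sparse regression codes in \cite{VST}.

Fix a small $\xi>0$ and numbers $(1-\xi)/(\mu+\xi)<\alpha_0<\alpha<1/\mu$. We use Lemma \ref{l:ball} with $\kappa=1-\xi$. Form $2m$ disjoint groups of $N$ columns. Take $v$ from Lemma \ref{l:head}, depending only on the first $k$ groups. Let $T$ be its support, and let $T'$ consist of the first $\lfloor(1-\xi)k\rfloor$ elements of $T$. Put
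\[
E_0=\{a_i:i\in T'\}^\perp,\quad d=\dim E_0=m-|T'|,\quad\ell=\lceil\xi k\rceil,\quad J=d-\ell .
\]

For $j=1,\dots,J$, let $\Pi_{j-1}$ be the projection onto $E_{j-1}$, and let $r_{j-1}=\Pi_{j-1}Av$. From an unused group select the column $c_j$ for which $\Pi_{j-1}c_j$ makes the smallest angle with the line through $r_{j-1}$. Put $q_j=\Pi_{j-1}c_j/\|\Pi_{j-1}c_j\|$ and $E_j=E_{j-1}\cap q_j^\perp$. Define $\Pi_J$ and $r_J$ in the same way. Then $\|r_j\|/\|r_{j-1}\|$ is the sine of the selected angle.

We first bound the residuals. Given the past, the angle $\phi$ of one candidate has $\sin^2\phi\sim\mathrm{Beta}(\frac{d-j}2,\frac12)$. So $X=-(d-j)\ln\sin\phi$ has density
\[
\frac{2e^{-s}\,(1-e^{-2s/(d-j)})^{-1/2}}{(d-j)\,B(\frac{d-j}2,\frac12)}\ge\frac{e^{-s}}{K\sqrt s},\qquad s>0 .
\]
The probability that all $N$ candidates have $X<(1-\xi)L$ is thus at most $\exp(-\nu^\xi/(K\sqrt L))=o(1)$. By Markov's inequality, w.h.p.\ this happens in only $o(k)$ steps. Every other step multiplies the norm of the residual by at most $\nu^{-(1-\xi)/(d-j)}$, and $d-j\ge\xi k$. Hence, uniformly in $j\le J$,
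\begin{equation}\label{e:res}
\|r_j\|\le\sqrt k\;\nu^{-\alpha-(1-\xi)\ln\frac d{d-j}+o(1)} .
\end{equation}

Next we bound the coefficients. The $J\times J$ matrix $R_{ij}=\langle q_i,c_j\rangle$ is upper triangular. Step $j$ looks only at the directions of the projections onto $E_{j-1}$. These are independent of their lengths and of the components in $E_{j-1}^\perp$. So $\sqrt mR$ has independent entries, with law $N(0,1)$ above the diagonal and $\chi_{d-j+1}$ at position $(j,j)$. This is the law of the triangular factor of a $d\times J$ standard Gaussian matrix. By Lemma \ref{l:ds}, $\|R^{-1}\|\le K$ w.h.p.

Take $2\ell$ columns outside all the groups. Since $\dim E_J=\ell$, Lemma \ref{l:ds} gives w.h.p.\ a vector $w$ supported on them with $\Pi_JAw=r_J$ and $\|w\|\le K\|r_J\|$. Let $f\in\R^J$ solve $(Rf)_i=\langle q_i,Av-Aw\rangle$. As $R^{-1}$ is upper triangular,
\begin{equation}\label{e:f}
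\|f_{>j}\|\le K(\|r_j\|+\|Aw\|)\le KL\|r_j\| .
\end{equation}
The vector $Av-Aw-\sum_jf_jc_j$ is orthogonal to $E_0$, so it equals $Aw'$ with $w'$ supported on $T'$. Placing $f$ on the selected columns, we obtain $h=v-w'-w-f\in\ker A$.

By Lemma \ref{l:ball}(a) and (c), $\|w'\|\le KL^2\nu^{\alpha_0-\alpha}\sqrt k=o(\sqrt k)$. So all but $o(k)$ entries of $h$ on $T$ have modulus at least $1/2$, and $\|h_T\|_p^p\ge k-o(k)$. By H\"older's inequality, \eqref{e:res} and \eqref{e:f},
\[
\sum_{j<i\le\min\{j+\ell,J\}}|f_i|^p\le\ell^{1-p/2}\|f_{>j}\|^p\le(1+o(1))\,\ell\,e^{-\theta\alpha}(1-j/d)^{(1-\xi)\theta}.
\]
Likewise $\|w\|_p^p\le(2+o(1))\ell$. Summing over $j=0,\ell,2\ell,\dots$ and comparing with an integral gives
\[
\frac1k\|h_{T^c}\|_p^p\le\frac{(\mu+\xi)e^{-\theta\alpha}}{1+(1-\xi)\theta}+3\xi+o(1).
\]
As $\xi\to0$ we have $\alpha\to1/\mu$, and the bound tends to $1/C(\theta)$. \ \ $\Box$

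{\em Proof of Theorem \ref{t:stable}}. Put $h=x^\star-x$. Then $\|Ah\|\le2\epsilon$, and $\|x^\star\|_p\le\|x\|_p$ implies
\begin{equation}\label{e:cone}
\|h_{T_0^c}\|_p^p\le\|h_{T_0}\|_p^p+2\|x_{T_0^c}\|_p^p .
\end{equation}
In the first case of Lemma \ref{l:robust}, $\|h\|\le2\nu^D\epsilon$. Then \eqref{e:cone} and H\"older's inequality give $\|h\|_p^p\le2k^{1-p/2}(2\nu^D\epsilon)^p+2\|x_{T_0^c}\|_p^p$. In the second case, \eqref{e:cone} gives $\|h\|_p^p\le\frac{2(1+\gamma)}{1-\gamma}\|x_{T_0^c}\|_p^p$, so $h=0$ if $x$ is $k$-sparse. \ \ $\Box$

\section{Summary and future work}\label{s:con}

When $k\to\infty$, $n/k\to\infty$ and $m/k\to\rho>2$, the largest $p$ that any matrix admits is of order $(m-2k)/(k\ln(n/k))$. For Gaussian matrices we found the leading constant and proved stable recovery up to it. This gives a choice of $p$ that does not need $\delta_{2k}$, and it bounds how far the range of \cite{WLZ} can be extended by any method.

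The best constant over all matrices remains open: asymptotically, $p^\star(A)\ln(n/k)$ can reach $\theta^\star(\rho)$ and cannot exceed $8(\rho-2)$. Our arguments also do not cover fixed $p$ or bounded $n/k$, such as the case $n\le4k$ of \cite{WLZ}.

\appendices

\section{Proof of Lemma \ref{l:common}}\label{a:common}

{\em Step 1: a set of columns that avoids subspaces.} This step is in the spirit of outlier removal \cite{DV}. Put $\lambda=\nu^{-D}$. For a nonempty index set $Q$, let
\[
M_Q=\frac m{|Q|}\sum_{i\in Q}a_ia_i^T+\lambda^2I .
\]
Choose $Q$ to minimize $\ln\det M_Q+m\sqrt L\ln(n/|Q|)$. Comparison with the set of all indices gives $\sqrt L\ln(n/|Q|)\le2DL+\ln2$, so $|Q|=k\nu^{1-o(1)}$. Put $M=M_Q$, $b_i=M^{-1/2}a_i$ and $\Gamma=\lambda M^{-1/2}$. Then
\begin{equation}\label{e:iso}
\frac m{|Q|}\sum_{i\in Q}b_ib_i^T+\Gamma^2=I .
\end{equation}
Taking traces shows that $P=\{i\in Q:\|b_i\|^2\le2\}$ has at least $|Q|/2$ elements.

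Put $\beta=\xi/q$ and $\sigma=\nu^{-\xi}$. Let $V$ be a subspace with projection $\Pi_V$, such that $\dim V\ge\beta m$ and $\|\Gamma\Pi_V\|\le\sigma$. We claim that
\begin{equation}\label{e:few}
Q'=\{i\in Q:\|\Pi_Vb_i\|\le\nu^{-\xi^2}\}\quad\text{has fewer than }|Q|/(2q)\text{ elements.}
\end{equation}
Otherwise $M'=M^{-1/2}M_{Q'}M^{-1/2}$ satisfies $M'\preceq2qI$, and its compression to $V$ has trace at most $2m\nu^{-2\xi^2}$. The inequalities of Hadamard and of the arithmetic and geometric means give
\[
\det M'\le(2q)^m(2\nu^{-2\xi^2}/\beta)^{\beta m}.
\]
But the choice of $Q$ gives $\det M'\ge(2q)^{-m\sqrt L}$. This is a contradiction for large $L$.

{\em Step 2: the common columns.} Let $E_l=(M^{-1/2}F_l)^\perp$, with projection $\Pi_l$, so that $\dim E_l\le d$. For $U\subseteq P$ consider the operator
\[
G_l=\Pi_l\Bigl(\Gamma^2+\sum_{i\in U}b_ib_i^T\Bigr)\Pi_l\quad\text{on }E_l .
\]
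Let $V_l$ be the span of its eigenvectors with eigenvalue below $\sigma^2$. Then $\|\Gamma\Pi_{V_l}\|\le\sigma$, and $\|\Pi_{V_l}b_i\|\le\sigma$ for $i\in U$. Call $l$ active if $\dim V_l\ge\beta m$. An inactive $l$ stays inactive when $U$ grows.

Start with $U=\emptyset$. While some $l$ is active, \eqref{e:few} gives an $i\in P$ with $\|\Pi_{V_l}b_i\|>\nu^{-\xi^2}$ for \emph{all} active $l$. This $i$ is not in $U$, and we add it. For each active $l$, this multiplies $\det(G_l+\sigma^2I)$ by at least $\nu^{-2\xi^2}/(2\sigma^2)$. If $l$ is active during $t\le2m$ steps, then
\[
\sigma^{2d}\bigl(\nu^{2\xi(1-\xi)}/2\bigr)^t\le\det(G_l+\sigma^2I)\le e^{\operatorname{tr}(G_l+\sigma^2I)}\le e^{6m}.
\]
So the process stops with $|U|\le d/(1-\xi)+o(k)\le d+2\xi m$, and with $\dim V_l<\beta m$ for every $l$.

{\em Step 3: the remaining directions.} Apply Lemma \ref{l:bss} to the vectors $\sqrt{m/|Q|}\,(b_i,m^{-1/2})\in\R^{m+1}$, $i\in Q$, and absorb the factor $m/|Q|$ into the weights. By \eqref{e:iso}, we get a set $H$ of at most $4(m+1)$ indices and weights $s_i>0$ with
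\[
\sum_{i\in H}s_i\le9m,\qquad\sum_{i\in H}s_ib_ib_i^T\preceq9I,\qquad\sum_{i\in H}s_ib_ib_i^T+\Gamma^2\succeq I .
\]
Hence $\tilde y=M^{-1/2}y$ can be written as $\sum_H\sqrt{s_i}c_ib_i+\Gamma f$ with $\|c\|^2+\|f\|^2\le\|\tilde y\|^2$.

Fix $l$, and consider the polytope of all $t\in[0,1/\beta]^H$ such that
\[
\sum_Ht_i=|H|,\qquad\sum_H(t_i-1)\sqrt{s_i}c_i\Pi_{V_l}b_i=0 .
\]
It contains the all-ones vector. At a vertex, at most $\beta m+1$ coordinates lie strictly between $0$ and $1/\beta$, and at most $\beta|H|$ equal $1/\beta$. For such a vertex put $w'_i=t_i\sqrt{s_i}c_i$. Then $w'$ has at most $6\beta m$ nonzero entries, $\|w'\|_1\le3\sqrt m\|\tilde y\|/\beta$, and $\|\sum w'_ib_i\|\le3\|\tilde y\|/\beta$.

The vector $y'=\tilde y-\sum w'_ib_i-\Gamma f$ is orthogonal to $V_l$ and has norm at most $K\|\tilde y\|$. On $E_l\cap V_l^\perp$ we have $G_l\succeq\sigma^2I$. Therefore
\[
\Pi_ly'=\Pi_l\Bigl(\sum_{i\in U}w''_ib_i+\Gamma f''\Bigr)\quad\text{with}\quad\|w''\|^2+\|f''\|^2\le\|y'\|^2/\sigma^2 .
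\]
Put $w^{(l)}=w'+w''$ and $e^{(l)}=\lambda(f+f'')$. Multiplying by $M^{1/2}$ shows that $y-Aw^{(l)}-e^{(l)}\in F_l$, and the stated norm bounds follow. The union of the supports has at most $|U|+6q\beta m\le d+8\xi m$ elements. \ \ $\Box$

\section{Proof of Lemma \ref{l:ball}}\label{a:ball}

We use the bound $\binom nj\le\nu^jk^j/j!\le e^k\nu^j$.

(a) Apply Lemma \ref{l:ds} with $t=(L-2)\sqrt m$ to every set of $m$ columns, and take a union bound. For general $w$, split the entries into blocks of size $m$ in order of decreasing modulus. The first block has norm at most $\sqrt m\|w\|_\infty$. Each later block has norm at most $m^{-1/2}$ times the $l_1$-norm of the preceding block.

(b) Fix $j$ and $t$. Summing over all $j$-sparse $z\in\mathbb Z^n$ with $\|z\|^2\le ke^{2t}$, we get
\[
\sum_z\frac1{\pi(z)}\le\binom nje^k\Bigl(1+2\sum_{s\ge1}\frac{\exp(-s^2e^{-2t})}{s}\Bigr)^j\le\nu^j(KL)^m .
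\]
So at most $e^{mt}(KL^{-3})^m$ of these vectors have $\pi(z)\le e^{mt}\nu^{-j}L^{-4m}$. Next, $\Pr(\chi_m\le s\sqrt m)\le(\sqrt e\,s)^m$ for $s>0$. Hence each $z$ with $\|z\|\ge e^t\sqrt k/2$ satisfies $\|Az\|\le L^2\sqrt k$ with probability at most $(KL^2e^{-t})^m$. Thus (b) fails with probability at most $m(DL+1)(K/L)^m\to0$.

(c) Assume (a), and (b) with $D=\alpha_0$. Let $j=\lfloor\kappa k\rfloor$. Suppose that $w$ is $j$-sparse, $\|w\|=\sqrt k$ and $\|Aw\|<\nu^{-\alpha_0}\sqrt k$. Let $t=\lfloor\alpha_0L\rfloor$, and round $e^tw$ towards zero to get $z$. By (a), $z$ satisfies the hypotheses of (b), and $\pi(z)\le e^{tj+k}$. Hence $t(m-j)\le jL+k+4m\ln L$. This contradicts $\alpha_0(\rho-\kappa)>\kappa$. \ \ $\Box$

\section{Proof of Lemma \ref{l:head}}\label{a:head}

We use the second moment method. Fix $\alpha'\in(\alpha,1/\mu)$ and put $\tau=\nu^{-\alpha'}$. Fix $\beta\in(0,1/(65\rho))$ with $\alpha'(\mu+\beta)<1-\beta$. Let $v$ be a random vector, independent of $A$, with one uniformly placed entry in each group. The values are uniform on $[-2,-1]\cup[1,2]$, and all choices are independent. Put
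\[
Z=\E_v\exp\Bigl(-\frac{m\|Av\|^2}{2\tau^2\|v\|^2}\Bigr).
\]
Let $v'$ be an independent copy of $v$, and let $\omega=\langle v,v'\rangle/(\|v\|\|v'\|)$. Gaussian integration gives
\[
\E Z=(1+\tau^{-2})^{-m/2},\qquad\frac{\E Z^2}{(\E Z)^2}=\E Y,\qquad Y=\Bigl(1-\frac{\omega^2}{(1+\tau^2)^2}\Bigr)^{-m/2}.
\]
Let $s$ be the number of positions shared by $v$ and $v'$. Then $\E s=k/N$ and $\Pr(s=l)\le2^kN^{-l}$. We split $\E Y$ into three parts.

First, let $s\le\beta k$. Then $|\omega|\le4s/k\le1/2$, so $Y\le e^{m\omega^2}$. Given the positions and moduli, $\omega$ is a sum of $s$ independent signs with coefficients at most $4/k$. The standard subgaussian bound shows that the conditional mean of $e^{m\omega^2}$ is at most
\[
(1-32ms/k^2)^{-1/2}\le1+32ms/k^2,
\]
because $32ms/k^2\le1/2$. This part contributes at most $1+32m/(kN)=1+o(1)$.

Second, let $\beta k<s\le(1-\beta)k$. The unshared entries carry at least the fraction $\beta/4$ of $\|v\|^2$, so $\omega^2\le1-\beta/4$. This part contributes at most $K^mN^{-\beta k}=o(1)$.

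Third, let $s>(1-\beta)k$. With $\phi=\sqrt{1-\omega^2}$ we have $Y\le2^{m/2}\max\{\phi,\tau\}^{-m}$. Condition on $v$ and on the positions of $v'$. If $\phi\le t\le1$, then $v'$ lies within $2t\sqrt k$ of the line through $v$. It therefore lies in one of at most $3/t$ fixed balls of radius $3t\sqrt k$. The $s$ shared entries of $v'$ have joint density at most $1$, and a ball of this radius in $\R^s$ has volume at most $(Kt)^s$. Hence $\phi\le t$ has conditional probability at most $K^mt^{s-1}$, a bound which is trivial for $t>1$. Summing over $t=2^i\tau$, $i\ge0$, shows that the conditional mean of $Y$ is at most $K^m\tau^{s-1-m}$. By the choice of $\beta$, this part contributes at most
\[
K^m\nu^{-(1-\beta)k+\alpha'(m+1-(1-\beta)k)}=o(1).
\]

Thus $\E Z^2\le(1+o(1))(\E Z)^2$, and Chebyshev's inequality gives $Z\ge\E Z/2$ w.h.p. Then some value of $v$ satisfies $\|Av\|^2\le K\tau^2L\|v\|^2\le\nu^{-2\alpha}k$. \ \ $\Box$

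\end{document}
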